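# Sparsity versus support in anisotropic subdivision and multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how few non-zero coefficients a subdivision mask with dilation $\mathrm{diag}(2,m)$, $m\ge3$ odd, and sum rules of order $2n$ can have. The interpolatory masks of Charina, Donatelli, Romani and Turati have about $2(m-1)n^2$. Among interpolatory masks of the same order on the same bounding rectangle, we show that more than $12/49$ of this number is always needed, and that for fixed $m$ a fixed fraction can be saved as $n\to\infty$. For fixed $n$ and large prime $m$, their masks are the sparsest symmetric ones in this class. On the larger square $(-2mn,2mn)^2$, we construct convergent symmetric interpolatory schemes with $O(mn)$ coefficients. For fixed $m$, shrinking this square by any fixed factor forces interpolatory masks back to quadratic size, and we find the exact minimum on slightly smaller squares. We also determine the corresponding threshold for approximating masks.

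## 1. Introduction

In this paper, we study how far the anisotropic grid transfer operators of Charina, Donatelli, Romani and Turati [2] can be thinned out without lowering their order. These operators come from subdivision masks with dilation
$$M=\begin{pmatrix}2&0\\0&m\end{pmatrix},\qquad m\ge3\ \text{odd}.$$
The cost of applying such an operator directly is proportional to the number $\#\mathbf a$ of non-zero coefficients of its mask $\mathbf a$. For this reason, [2] recommends a family of symmetric interpolatory masks $\mathbf a_{M,n}$ of order $2n$. They are supported in the rectangle $R_n$ and have $T_n$ non-zero coefficients, where
$$R_n=(-2n,2n)\times(-mn,mn),\qquad T_n=1+2mn+2(m-1)n(n+1).$$
The minimality proved in [2], following Han and Jia [9], is uniqueness on a prescribed support. It does not exclude sparser masks with other supports.

For the dilation $2I_2$, much sparser masks exist. The coset sum of Hur and Zheng [11] gives an interpolatory mask of order $2n$ with $6n+1$ coefficients in $(-2n,2n)^2$; see [12] for other prime scalar dilations.

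The anisotropic case is different. Every interpolatory mask of order $2n$ supported in $R_n$ has more than $\frac{12}{49}T_n$ non-zero coefficients (Theorem 3.6). A saving is nevertheless possible: for $m=3$ we reach $(\frac{119}{144}+o(1))T_n$. Linear size requires a wider support. On the square
$$Q_r=(-2mr,2mr)^2,\qquad r\in\mathbb N,$$
and for $0\le n-r\le n/(45m)$, the minimum over interpolatory masks of order $2n$ is exactly
$$1+2n(2m-1)+4(m-1)\,r\,(n-r)$$
(Theorem 3.7). On $Q_n$, linear size is attained by convergent symmetric schemes (Theorem 3.9). Without the interpolation property, the side of the smallest square that allows $o(n^2)$ coefficients is asymptotic to $2n(2m-1)$ for fixed $m$ (Theorem 4.1).

The lower bounds combine a known estimate for Cayley–Bacharach sets [8, 14] with a count of lattice points on curves. The count adapts the idea of Jarník [13]. It is designed for curves whose degree is proportional to the side of the box, where bounds of Bombieri–Pila type [1] give no information. A similar pairing of a curve of least degree with a count of special points appears in Cohen's fractal uncertainty principle [4]. Wang [16] applies Cayley–Bacharach sets to supports of lattice eigenfunctions. We know of no earlier superlinear lower bound on $\#\mathbf a$ in our setting.

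The material is arranged in five further sections. Section 2 collects facts about masks and Cayley–Bacharach sets. Section 3 treats the construction, minimality and convergence of interpolatory masks, and Section 4 treats approximating masks. Section 5 compares the resulting grid transfer operators, and Section 6 lists what remains open.

## 2. Background on subdivision and Cayley–Bacharach sets

Subsection 2.1 fixes the notation for subdivision. Subsection 2.2 presents the algebraic tools.

### 2.1. Subdivision masks

A *mask* $\mathbf a$ is a finitely supported real sequence on $\mathbb Z^2$. Its symbol and subdivision operator are
$$a(z)=\sum_\alpha \mathrm a(\alpha)z^\alpha,\qquad (\mathcal S_{\mathbf a}\mathbf c)(\alpha)=\sum_\beta \mathrm a(\alpha-M\beta)\,\mathrm c(\beta).$$
The scheme is *convergent* if for every bounded $\mathbf c$ there is a uniformly continuous $F$ with $\sup_\alpha|(\mathcal S_{\mathbf a}^k\mathbf c)(\alpha)-F(M^{-k}\alpha)|\to0$.

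Let $\Pi_t$ be the space of real bivariate polynomials of total degree at most $t$, with $\Pi_{-1}=\{0\}$. The mask satisfies the *sum rules of order $N$* if, for each $f\in\Pi_{N-1}$, the sum of $\mathrm a(\alpha)f(\alpha)$ over a coset of $M\mathbb Z^2$ is the same for all $2m$ cosets. Equivalently [2, subsection 2.2], the symbol vanishes to order $N$ at all points other than $(1,1)$ of
$$E_M=\{z\in\mathbb C^2: z_1^2=z_2^m=1\}.$$
If also $a(1,1)=2m$, we say that $\mathbf a$ has *order $N$*.

The mask is *symmetric* if it is even in each coordinate, and *interpolatory* if $\mathrm a(M\alpha)=\delta_{\alpha,0}$. An interpolatory mask has order $N$ exactly when
$$\sum_{\alpha\in\gamma+M\mathbb Z^2}\mathrm a(\alpha)f(\alpha)=f(0),\qquad f\in\Pi_{N-1},\quad\gamma\in\mathbb Z^2.\tag{2.1}$$

The univariate Dubuc–Deslauriers mask $\mathbf a_{b,n}$ of dilation $b$ and order $2n$ [6] has $1+2n(b-1)$ non-zero coefficients. They are $\mathrm a_{b,n}(0)=1$ and
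$$\mathrm a_{b,n}(t)=\prod_{\substack{s\equiv t\ (\mathrm{mod}\ b)\\ s\ne t,\ |s|<bn}}\frac{s}{s-t},\qquad |t|<bn,\quad b\nmid t.\tag{2.2}$$
With $a_{2,0}=0$, the masks of [2] are given by
$$a_{M,n}(z)=\sum_{i=1}^n\bigl(a_{2,i}(z_1)-a_{2,i-1}(z_1)\bigr)\,a_{m,n+1-i}(z_2).\tag{2.3}$$
The cosets that miss both coordinate axes are
$$\Lambda_j=(1,j)+M\mathbb Z^2,\qquad j=1,\dots,m-1.$$

**Lemma 2.1.** *Let $n\in\mathbb N$. Then $\#\mathbf a_{M,n}=T_n$.*

*Proof.* Outside the $\Lambda_j$, the mask consists of $\mathbf a_{2,n}$ and $\mathbf a_{m,n}$ on the two axes. This gives $1+2mn$ coefficients.

Raising $n$ by one multiplies (2.2) by a positive factor, which exceeds $1$ if $b=2$. So the terms of (2.3) never have opposite signs at a point $\alpha\in\Lambda_j$. Hence, if $|\alpha_1|=2i-1$, the coefficient is non-zero exactly when $|\alpha_2|<m(n+1-i)$. Each $\Lambda_j$ therefore contributes $\sum_{i=1}^n4(n+1-i)=2n(n+1)$ coefficients. ∎

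### 2.2. Cayley–Bacharach sets

**Definition 2.2.** Let $N\in\mathbb N$. A non-empty finite set $Z\subset\mathbb R^2$ is *$N$-balanced* if there are weights $w(\alpha)\ne0$ such that $\sum_{\alpha\in Z}w(\alpha)f(\alpha)=0$ for all $f\in\Pi_{N-1}$. We write $d(Z)$ for the least degree of a non-zero polynomial vanishing on $Z$.

Being $N$-balanced is the Cayley–Bacharach condition in degree $N-1$. If $H$ has degree $e<N$, then $Z\cap\{H\ne0\}$ is empty or $(N-e)$-balanced, with weights $wH$.

We use a classical property of complete intersections [7]: *if two coprime polynomials have degrees $d_1,d_2\ge1$, then every function on their common real zeros is the restriction of an element of $\Pi_{d_1+d_2-2}$.* The next estimate is known; see [8] and [14, Lemma 2.5]. We include a short proof.

**Lemma 2.3.** *If $Z$ is $N$-balanced, then $\#Z\ge s(N+2-s)$ for all integers $1\le s\le d(Z)$.*

*Proof.* Put $d=d(Z)$ and $h(t)=\dim\Pi_t|_Z$, so that $h(t)=\binom{t+2}2$ for $t<d$. The bilinear form $\sum wfg$ on $\mathbb R^Z$ is non-degenerate, and $\Pi_t|_Z$ is orthogonal to $\Pi_{N-1-t}|_Z$. Thus
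$$\#Z\ge h(t)+h(N-1-t),\qquad 0\le t\le N-1.\tag{2.4}$$
If $2d>N$, the choice $t=\lfloor N/2\rfloor$ gives $\#Z\ge\lfloor(N+2)^2/4\rfloor$, which suffices.

Let $2d\le N$, and let non-zero $F\in\Pi_d$ and $G\in\Pi_{N-d}$ vanish on $Z$. Suppose that $H=\gcd(F,G)$ has degree $e<d$. Then $Z'=Z\cap\{H\neq0\}$ is non-empty and $(N-e)$-balanced. The coprime polynomials $F/H$ and $G/H$ vanish on $Z'$, so every function on $Z'$ comes from $\Pi_{N-2e-2}$. This is a contradiction.

Hence $F$ divides $G$, and $h(N-d)=\binom{N-d+2}2-\binom{N-2d+2}2$. Now (2.4) with $t=d-1$ gives $\#Z\ge d(N+2-d)\ge s(N+2-s)$. ∎

**Lemma 2.4.** *Let $Z$ be $N$-balanced, and let a real polynomial $F$ of degree $d=d(Z)\le N$ vanish on $Z$. Then $F$ is a product of non-proportional real polynomials that are irreducible over $\mathbb C$. Each factor $C$ of degree $e$ vanishes on at least $e(N+2-d)$ points of $Z$ at which $F/C\ne0$.*

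*Proof.* A repeated factor, or one of two non-proportional conjugate factors, could be deleted without losing a real zero. Taking real or imaginary parts would then contradict the minimality of $d$.

By minimality again, $Z'=Z\cap\{F/C\ne0\}$ is non-empty and $d(Z')=e$. It is $(N-d+e)$-balanced, so Lemma 2.3 with $s=e$ gives the claim. ∎

## 3. Anisotropic interpolatory masks

Subsection 3.1 bounds the number of lattice points on a curve, and subsection 3.2 studies a single coset. We then turn to minimality on $R_n$ (subsection 3.3), minimality on squares (subsection 3.4) and convergence (subsection 3.5).

### 3.1. Lattice points on curves

**Lemma 3.1.** *Let $C$ be a real polynomial of degree $e\ge2$, irreducible over $\mathbb C$. Let $K$ be the number of its zeros in $I_1\times I_2$, where $I_i$ is an arithmetic progression with $L_i$ terms. Then*
$$\frac Ke\le\frac{L_1+L_2+4e-1}{3},\tag{3.1}$$
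*and, for all $H_1,H_2\in\mathbb N$,*
$$\frac Ke\le1+\frac{L_1}{H_1}+\frac{L_2}{H_2}+\bigl((H_1-1)(H_2-1)+2\bigr)(e-1).\tag{3.2}$$

*Proof.* After an affine change of variables, $I_1$ and $I_2$ consist of consecutive integers. Let $X$ be the normalization of the complex projective curve defined by $C$. Its real locus $X(\mathbb R)$ is a disjoint union of circles. Each non-zero linear form is a non-constant meromorphic function of degree at most $e$ on $X$. At most $e$ points of $X$ lie at infinity.

*Step 1 (displacement vectors).* Mark one preimage in $X$ of each of the $K$ zeros, choosing it in $X(\mathbb R)$ when possible. Let $\sigma$ be the number of non-real marks. They lie over distinct singular points, so the genus of $X$ satisfies $g\le(e-1)(e-2)/2-\sigma$. Assign the vector $v=0$ to each non-real mark.

Orient the circles. Each real mark starts a half-open arc that ends at the next mark, possibly itself. These arcs are disjoint. Discard those containing a point at infinity, and assign to every other arc its displacement $v\in\mathbb Z^2$ in the plane. We obtain a list of $K'\ge K-e$ vectors.

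*Step 2 (lengths).* On an arc with displacement $v$, the $i$-th coordinate takes at least $\max\{1,|v_i|\}$ values from $I_i$, by the intermediate value theorem. At a non-real mark it takes one such value. Each value is taken at most $e$ times on $X$. Therefore
$$\sum_v\max\{1,|v_i|\}\le eL_i,\qquad i=1,2.\tag{3.3}$$

*Step 3 (directions).* Let $\ell\ne0$ be a real linear form. By the Riemann–Hurwitz formula, it has at most $2g-2+2e\le e(e-1)-2\sigma$ critical points on $X$. By Rolle's theorem, every arc with $\ell(v)=0$ contains one. Including the non-real marks, each line through the origin thus contains at most $e(e-1)$ entries of the list.

*Step 4 (counting).* The quantity $\max\{1,|v_1|\}+\max\{1,|v_2|\}$ equals $2$ on $\{-1,0,1\}^2$ and is at least $3$ elsewhere. Four lines through the origin cover $\{-1,0,1\}^2$. So $3K'\le e(L_1+L_2)+4e(e-1)$, which gives (3.1).

By (3.3), at most $e(L_1/H_1+L_2/H_2)$ entries satisfy $|v_1|/H_1+|v_2|/H_2\ge1$. Each open quadrant contains at most $(H_1-1)(H_2-1)/2$ integer points that violate this inequality. Hence the remaining entries lie on at most $(H_1-1)(H_2-1)+2$ lines through the origin. This gives (3.2). ∎

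### 3.2. Stencils on a single coset

**Definition 3.2.** A finite set $S\subset\mathbb R^2\setminus\{0\}$ is a *stencil of order* $N\ge0$ if every $f\in\Pi_{N-1}$ that vanishes on $S$ also vanishes at $0$.

Equivalently, $f(0)$ is a fixed linear combination of the values of $f$ on $S$, for all $f\in\Pi_{N-1}$. A stencil of order $N$ has at least $N$ points, since fewer points can be covered by $N-1$ lines that miss the origin. Any $N$ non-zero points on a line through the origin form a stencil of order $N$.

Let $\nu_n(\Omega)$ be the least value of $\#\mathbf a$ among interpolatory masks of order $2n$ supported in $\Omega$. Let $\nu_n^{\rm sym}(\Omega)$ be the least value among the symmetric ones. The $m$ non-trivial cosets that meet an axis each have $2n$ points of $R_n$ on that axis. So (2.1) gives, for $\Omega\supseteq R_n$,
$$\nu_n(\Omega)=1+2mn+\sum_{j=1}^{m-1}\min\{\#S: S\subset\Lambda_j\cap\Omega\ \text{is a stencil of order }2n\}.\tag{3.4}$$

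The next result is the source of our lower bounds for interpolatory masks.

**Proposition 3.3.** *Let $\mathbf a$ be interpolatory of order $N$. Put $S=\Lambda_j\cap\operatorname{supp}\mathbf a$ and $d=d(S\cup\{0\})$.*

*(i) We have $\#S\ge s(N+2-s)-1$ for all integers $1\le s\le d$.*

*(ii) Let $k\in\mathbb N$, and suppose that $|\alpha_2|<mk$ on $S$ and $d\le N-k$. Then some real polynomial of degree $e$, $2\le e\le d$, irreducible over $\mathbb C$, vanishes on at least $e(N+\frac32-d)$ points of $S$.*

*Proof.* By (2.1), $S\cup\{0\}$ is $N$-balanced, so (i) is Lemma 2.3.

For (ii), consider a line through the origin that meets $\Lambda_j$, with primitive direction $(u,v)$. If $t(u,v)\in\Lambda_j$, then $t$ is odd and $tv\equiv j\pmod m$. So the second coordinates of two such points differ by a non-zero multiple of $2m$. Hence the line contains at most $k$ points of $S$.

Apply Lemma 2.4 to $S\cup\{0\}$ and a factor that vanishes at the origin. This factor vanishes on at least $e(N+2-d)-1$ points of $S$. For $e=1$ that number exceeds $k$. Thus $e\ge2$, and the claim follows. ∎

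For the upper bounds we use two operations. The first is Radon's construction [15]. The second is a form of liaison addition [17].

**Lemma 3.4.** *(i) Let $S$ be a stencil of order $l-1$. Adding at least $l$ points of a line that misses $S\cup\{0\}$ gives a stencil of order $l$.*

*(ii) Let $S_i\subset X_i\times Y_i$ be stencils of order $k_i$, $i=1,2$, where $X_i,Y_i\subset\mathbb R\setminus\{0\}$. Suppose that $X_1\cap X_2=Y_1\cap Y_2=\emptyset$, $\#X_1=k_1$ and $\#Y_2=k_2$. Then $S_1\cup S_2\cup(X_1\times Y_2)$ is a stencil of order $k_1+k_2$.*

*Proof.* (i) A polynomial in $\Pi_{l-1}$ that vanishes on the new points is divisible by the equation of the line. If it also vanishes on $S$, so does the quotient, which then vanishes at $0$.

(ii) Put $P_1=\prod_{\xi\in X_1}(x-\xi)$ and $P_2=\prod_{\eta\in Y_2}(y-\eta)$. Let $f\in\Pi_{k_1+k_2-1}$ vanish on the union. Division gives
$$f=P_1g_2+P_2g_1+\rho,\qquad g_i\in\Pi_{k_i-1},\quad \deg_x\rho<k_1,\quad\deg_y\rho<k_2.$$
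The remainder vanishes on $X_1\times Y_2$, so $\rho=0$. On $S_1$ we have $P_1=0$ and $P_2\ne0$. Hence $g_1$ vanishes on $S_1$, and $g_1(0)=0$. In the same way $g_2(0)=0$, and so $f(0)=0$. ∎

We start these operations from the collinear sets
$$D_1=\Lambda_j\cap\{(t,t):t\in\mathbb Z\},\qquad D_2=\Lambda_j\cap\{(t,2t):t\in\mathbb Z\}.$$
In each of them, $t$ runs through one residue class modulo $2m$, consisting of odd numbers not divisible by $m$. No two points of $D_1\cup D_2$ share a row or a column. Indeed, the rows of $D_1$ are odd and those of $D_2$ are even, while a common column $t$ would give $t\equiv j\equiv2t\pmod m$.

A small case illustrates the construction before we prove the general results.

**Example 3.5.** Let $m=3$ and $j=1$. Take two points from each of $D_1$ and $D_2$, and add the four points prescribed by Lemma 3.4(ii). We obtain the following stencil of order $4$.

| point | $(1,1)$ | $(-5,-5)$ | $(-1,-2)$ | $(5,10)$ | $(1,-2)$ | $(1,10)$ | $(-5,-2)$ | $(-5,10)$ |
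|---|---|---|---|---|---|---|---|---|
| $1296\,\cdot$ weight | $800$ | $-96$ | $675$ | $-27$ | $-150$ | $25$ | $75$ | $-6$ |

These eight points and the origin are the nine common zeros of the cubics $(y-2x)(x-1)(x+5)$ and $(y-x)(y+2)(y-10)$. The mask $\mathbf a_{M,2}$ uses twelve points of this coset, on a narrower support.

### 3.3. Minimality on the rectangle $R_n$

**Theorem 3.6.** *Let $n\in\mathbb N$ and let $m\ge3$ be odd.*

*(i) With $s=\lceil(2n+6)/7\rceil$,*
$$\nu_n(R_n)\ge1+2mn+(m-1)\bigl(s(2n+2-s)-1\bigr)>\tfrac{12}{49}T_n.$$

*(ii) With $k_1=\lfloor2n/m\rfloor$ and $k_2=\lfloor2n/\max\{m,4\}\rfloor$,*
$$\nu_n(R_n)\le T_n-(m-1)\left(n+\binom{k_1}2+\binom{k_2}2\right),$$
$$\nu^{\rm sym}_n(R_n)\le T_n-2(m-1)\left\lfloor\frac{(k_1-1)^2}4\right\rfloor.$$

*(iii) If $m$ is a prime that is sufficiently large in terms of $n$, then $\nu_n^{\rm sym}(R_n)=T_n$ and $\nu_n(R_n)=T_n-(m-1)n$.*

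*Proof.* Put $N=2n$. The set $\Lambda_j\cap R_n$ has $N$ rows and $N$ columns.

*Step 1 (lower bound).* Take $S$ and $d$ as in Proposition 3.3, with $k=n$. If $d\ge n+1$, then $d\ge s$. Otherwise, Proposition 3.3(ii) and (3.1) give
$$N+\tfrac32-d\le\tfrac13(2N+4d-1).$$
So $7d\ge N+6$, and again $d\ge s$. Since $(2n+6)/7\le s\le n+1$, Proposition 3.3(i) yields
$$\#S\ge s(2n+2-s)-1\ge\frac{(2n+6)(12n+8)}{49}-1>\frac{12}{49}\cdot2n(n+1).$$
Summing over the cosets proves (i).

*Step 2 (general construction).* On $D_1$, membership in $R_n$ means $|t|<2n$. On $D_2$ it means $|t|<2n$ if $m\ge5$, and $|t|<3n/2$ if $m=3$. The endpoints of these intervals are not in the relevant residue classes. So we can choose $k_i\le n$ points of $D_i\cap R_n$, and they form a stencil of order $k_i$.

Split the columns into sets $X_1,X_2$ and the rows into sets $Y_1,Y_2$, all of size $n$, so that the points chosen on $D_i$ lie in $X_i\times Y_i$. Add $k_i+1,\dots,n$ points in the $n-k_i$ unused rows of $X_i\times Y_i$. By Lemma 3.4(i), this gives a stencil of order $n$ with $\binom{n+1}2-\binom{k_i}2$ points. Lemma 3.4(ii) joins the two stencils into one of order $2n$ with
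$$n(2n+1)-\binom{k_1}2-\binom{k_2}2$$
points. The first bound in (ii) follows from (3.4).

*Step 3 (symmetric construction).* Let $j\le(m-1)/2$. Take the $k_1$ points chosen on $D_1$ and their images under $\alpha_1\mapsto-\alpha_1$. For $l=k_1+1,\dots,2n$, add $2\lceil l/2\rceil$ symmetrically placed points in an unused row. By Lemma 3.4(i), the result is a stencil of order $2n$. Its size is
$$2k_1+2\sum_{l=k_1+1}^{2n}\lceil l/2\rceil=2n(n+1)-2\left\lfloor\frac{(k_1-1)^2}4\right\rfloor.$$
Averaging makes its weights even in $\alpha_1$. Reflection in $\alpha_2$ gives the weights on $\Lambda_{m-j}$. Together with the Dubuc–Deslauriers weights on the axes, this proves the second bound in (ii).

*Step 4 (large primes).* In the coordinates $(x,y)=(\alpha_1,(\alpha_2-j)/m)$, the origin becomes $(0,-j/m)$, and $\Lambda_j\cap R_n$ becomes
$$B=\{\pm1,\pm3,\dots,\pm(2n-1)\}\times\{-n,\dots,n-1\}.$$
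This set depends only on $n$. For each non-empty $S\subset B$, fix a non-zero polynomial $F_S$ of least degree vanishing on $S$. It is not divisible by $x$, so the zeros of all the polynomials $F_S(0,\cdot)$ form a finite set. If the prime $m$ exceeds the denominators of the rational numbers in this set, then $F_S(0,-j/m)\ne0$ for all $S$ and $j$.

For such $m$, every stencil $S$ of order $2n$ has $d(S)\ge2n$. Hence $\#S\ge\dim\Pi_{2n-1}=n(2n+1)$. If $S$ is symmetric in $x$, then no non-zero element of $\Pi_{2n-1}$ that is even in $x$ vanishes on $S\cap\{x>0\}$. The even elements form a space of dimension $n(n+1)$, so $\#S\ge2n(n+1)$. Combined with (ii), this proves (iii). ∎

For fixed $m$, the theorem gives
$$\frac{12}{49}<\frac{\nu_n(R_n)}{T_n}\le1-\frac1{m^2}-\frac1{\max\{m,4\}^2}+o(1),\qquad n\to\infty.$$
It also shows that, for $n\ge3m/2$, there is a symmetric interpolatory mask of order $2n$ on $R_n$ that is sparser than $\mathbf a_{M,n}$.

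### 3.4. Minimality on squares

**Theorem 3.7.** *Let $m\ge3$ be odd, let $n,r\in\mathbb N$ with $n/2\le r\le n$, and put*
$$U=1+2n(2m-1)+4(m-1)\,r\,(n-r).$$

*(i) If $r\ge2n/3$, then $\nu_n(Q_r)\le U$.*

*(ii) If $n-r\le n/(45m)$, then $\nu_n(Q_r)=U$.*

*(iii) In all cases, $\nu_n(Q_r)>2(m-1)\,n\,\min\{n-r,\ n/(45m)\}$.*

*Proof.* Put $N=2n$ and $k=2r$. Note that $Q_r\supseteq R_n$.

*Step 1 (construction).* The square contains $2r$ points of $D_1$ and $r$ points of $D_2$. If $r\ge2n/3$, we can choose $k$ points from the first set and $N-k$ from the second. Lemma 3.4(ii) gives a stencil of order $N$ in $\Lambda_j\cap Q_r$ with $N+k(N-k)$ points. Now (3.4) proves (i).

*Step 2 (degree bound).* Take $S$ and $d$ as in Proposition 3.3, for a mask supported in $Q_r$. The set $\Lambda_j\cap Q_r$ has at most $mN$ columns and $2N$ rows. If $d\le N-k$, then Proposition 3.3(ii) and (3.2), with $H_1=3m$ and $H_2=6$, give
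$$N+\tfrac32-d\le1+\tfrac23N+(15m-3)(d-1).$$
This implies $N/3<15md$. In every case, therefore,
$$d>\tau:=\min\{N-k,\ N/(45m)\}.$$

*Step 3 (counting).* Under the hypothesis of (ii), $\tau=N-k$. Proposition 3.3(i) with $s=N-k+1$ gives
$$\#S\ge(N-k+1)(k+1)-1=N+k(N-k),$$
which matches Step 1. In general, take $s=\lfloor\tau\rfloor+1\le n$. Then $\#S\ge s(n+2)-1>\tau n$, which proves (iii). ∎

### 3.5. Convergence of certain sparse schemes

For fixed $m$ and $0<\varepsilon<1$, Theorem 3.7 shows that interpolatory masks of order $2n$ on $(1-\varepsilon)Q_n$ need at least $c(m,\varepsilon)n^2$ coefficients, with $c(m,\varepsilon)>0$. This threshold remains sharp if we require symmetry and convergence.

We place a univariate mask along lines, as was done for other dilations in [3, 11].

**Definition 3.8.** For $n\in\mathbb N$, the masks $\mathbf d_n$ and $\mathbf x_n$ have the symbols
$$d_n(z)=a_{2m,n}(z_1z_2),\qquad x_n(z)=\tfrac12\bigl(a_{2m,n}(z_1z_2)+a_{2m,n}(z_1/z_2)\bigr).$$

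Since $m$ is odd, each of the maps $t\mapsto(t,\pm t)$ induces an isomorphism $\mathbb Z/2m\mathbb Z\to\mathbb Z^2/M\mathbb Z^2$. So both masks are interpolatory of order $2n$. They are supported in $Q_n$, the mask $\mathbf x_n$ is symmetric, and
$$\#\mathbf d_n=1+2n(2m-1)=\nu_n(\mathbb Z^2),\qquad\#\mathbf x_n=1+4n(2m-1).$$

**Theorem 3.9.** *The scheme with mask $\mathbf x_n$ is convergent for all $n\in\mathbb N$ and all odd $m\ge3$. For $m=3$, the scheme with mask $\mathbf d_n$ is convergent for all $n\in\mathbb N$.*

*Proof. Step 1 (the univariate symbol).* We recall a known factorization [10]. The function $B(t)=a_{2m,n}(\mathrm e^{-2\pi\mathrm it})/(2m)$ is a polynomial of degree at most $2mn-1$ in $y=\sin^2\pi t$. By the sum rules, it is divisible by $D^n$, where
$$D(y)=\prod_{k=1}^{2m-1}\left(1-\frac{y}{\sin^2(k\pi/(2m))}\right).$$
The identity $\sum_{k=0}^{2m-1}B(t+\frac k{2m})=1$ gives $B=1+O(y^n)$. Thus $B/D^n$ is the Taylor polynomial of degree $n-1$ of $D^{-n}$, and it has positive coefficients. It follows that $0\le B\le1$, that $B(t)=0$ exactly for $t\in\frac1{2m}\mathbb Z\setminus\mathbb Z$, and that $B(t)=1$ exactly for $t\in\mathbb Z$.

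*Step 2 (reduction).* For either mask $\mathbf a$, put $A(\omega)=a(\mathrm e^{-2\pi\mathrm i\omega_1},\mathrm e^{-2\pi\mathrm i\omega_2})/(2m)\ge0$ and
$$\Phi(\omega)=\prod_{l\ge1}A(M^{-l}\omega),\qquad\Phi_k(\omega)=\mathbf 1_{M^k[-1/2,1/2)^2}(\omega)\prod_{l=1}^kA(M^{-l}\omega).$$
Then $\Phi_k\to\Phi$ pointwise, and
$$(\mathcal S_{\mathbf a}^k\boldsymbol\delta)(\alpha)=\int_{\mathbb R^2}\Phi_k(\omega)\,\mathrm e^{2\pi\mathrm i\,\omega\cdot M^{-k}\alpha}\,d\omega.\tag{3.5}$$
Interpolation gives $\int\Phi_k=1$, so $\int\Phi\le1$ by Fatou's lemma. The compactly supported refinable distribution $\phi$ with Fourier transform $\Phi$ is therefore a continuous function.

It suffices to show that $\int\Phi\ge1$. Then $\Phi_k\to\Phi$ in $L^1$ by Scheffé's lemma, and (3.5) gives convergence for the data $\boldsymbol\delta$. Convergence for all bounded data follows because the mask is finite.

The periodization of $\Phi$ agrees almost everywhere with the trigonometric polynomial $g(\omega)=\sum_\alpha\phi(\alpha)\mathrm e^{-2\pi\mathrm i\alpha\cdot\omega}$. By continuity, $g(0)\ge\Phi(0)=1$. So it is enough to prove that $0$ belongs to the closed set $E\subset\mathbb R^2/\mathbb Z^2$ where $g$ is minimal.

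We use the minimum principle for transition operators, as in [5]. On the torus,
$$g(\omega)=\sum_{M\omega'=\omega}A(\omega')g(\omega'),\qquad\sum_{M\omega'=\omega}A(\omega')=1.$$
Hence, if $\omega\in E$, every preimage $\omega'$ with $A(\omega')>0$ lies in $E$. In particular, $0\in E$ if some point of $E$ has a representative $\omega\in\mathbb R^2$ with
$$A(M^{-k}\omega)>0\qquad\text{for all }k\ge1.\tag{3.6}$$

*Step 3 (the mask $\mathbf x_n$).* Here $A(\omega)=\frac12\bigl(B(\omega_1+\omega_2)+B(\omega_1-\omega_2)\bigr)$. Its zeros lie in $G=\frac1{4m}\mathbb Z^2$, and $MG\subset G$. So (3.6) holds for $\omega\notin G$.

It remains to treat the case $E\subset G/\mathbb Z^2$, in which $E$ is finite. The sets $\{\omega':M\omega'=\omega,\ A(\omega')>0\}$, $\omega\in E$, are non-empty disjoint subsets of $E$. They must be singletons that cover $E$. Thus $A=1$ on $E$ and $ME\subset E$. The first property gives $E\subset\{0,(\frac12,\frac12)\}$. The second excludes $(\frac12,\frac12)$, whose image is $(0,\frac12)$. So $E=\{0\}$.

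*Step 4 (the mask $\mathbf d_n$, $m=3$).* Here $A(\omega)=B(\omega_1+\omega_2)$. The substitution $s=3\omega_1+2\omega_2$, $t=\omega_1+\omega_2$ is unimodular. So every point of the torus has a representative with $|s|,|t|\le\frac12$. With $c_k=2^{-k}-3^{-k}$,
$$|2^{-k}\omega_1+3^{-k}\omega_2|=|sc_k-tc_{k-1}|\le\tfrac12(c_k+c_{k-1})<\tfrac16,\qquad k\ge1,$$
because $0\le c_k\le\frac16$, with $c_k=\frac16$ only for $k=1$. By Step 1, (3.6) holds. ∎

For $m=3$, the least number of non-zero coefficients of a convergent interpolatory scheme of order $2n$ is therefore exactly $10n+1$.

## 4. Anisotropic approximating masks

The V-cycle conditions in [2] do not require interpolation, so in this section we allow arbitrary masks of order $N$. The symbol
$$(2m)^{1-N}\bigl(1+z_1z_2+\dots+(z_1z_2)^{2m-1}\bigr)^N$$
has order $N$ and $(2m-1)N+1$ terms. Its support lies in a square of side $(2m-1)N$. Any proportionally smaller square forces quadratic size.

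**Theorem 4.1.** *Let $m\ge3$ be odd, $N\in\mathbb N$, $0<\varepsilon<1$ and $\delta=\min\{\varepsilon,1/(108m^2)\}$. Let $\mathbf a$ be a mask of order $N$ supported in an axis-parallel square of side $W\le(1-\varepsilon)(2m-1)N$. Then*
$$\#\mathbf a>\delta(1-\delta)N^2.$$

*Proof.* The support $Z$ of $\mathbf a$ is $N$-balanced, with weights $(-1)^{\alpha_1}\mathrm a(\alpha)$. If $d=d(Z)>\delta N$, the claim follows from Lemma 2.3 with $s=\lfloor\delta N\rfloor+1$. We assume $d\le\delta N$ and derive a contradiction. Let $F$ be a real polynomial of degree $d$ vanishing on $Z$.

*Step 1 (all factors are linear).* The square meets at most $2mN$ rows and $2mN$ columns of $\mathbb Z^2$. Suppose that $F$ has an irreducible factor of degree at least $2$. Then Lemma 2.4 and (3.2), with $H_1=H_2=6m$, give
$$N+2-d\le1+\tfrac23N+(36m^2-1)(d-1).$$
This implies $d>N/(108m^2)$, contrary to our assumption. So $F=\ell_1\cdots\ell_d$ with linear factors $\ell_i$.

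*Step 2 (directions).* By Lemma 2.4, the sequence $\mathrm a(\alpha)(F/\ell_i)(\alpha)$ has at least two non-zero entries, all on the line $\ell_i=0$. It satisfies the sum rules of order $N'=N-d+1$. Since $d\le\varepsilon N$, we have $W<(2m-1)N'$.

Let $(u,v)$ be the primitive direction of this line. The symbol of the sequence is a monomial times $\beta(z_1^uz_2^v)$, where $\beta\neq0$ is a polynomial with
$$\deg\beta\cdot\max\{|u|,|v|\}\le W<(2m-1)N'.\tag{4.1}$$
Let $q$ be the least positive integer with $q(u,v)\in M\mathbb Z^2$. The homomorphism $z\mapsto z_1^uz_2^v$ maps $E_M$ onto the $q$-th roots of unity, and $\beta$ vanishes to order $N'$ on the image of $E_M\setminus\{(1,1)\}$.

If $q=2m$, this image has $2m-1$ points, contradicting (4.1). So $q<2m$. The kernel is then non-trivial, and the image has $q$ points. By (4.1), both entries of $q(u,v)\in M\mathbb Z^2$ have modulus below $2m-1$. Thus each of the $d$ lines is parallel to
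$$(1,0)\qquad\text{or}\qquad(2h,m),\quad h\in\mathbb Z,\ |h|<m.\tag{4.2}$$

*Step 3 (a common point).* For $f\in\Pi_{N-1}$, let $\lambda(f)$ be the common value of the coset sums of $\mathrm a(\alpha)f(\alpha)$. Then $\lambda(1)=1$. Also $d\le N-1$ and $\lambda(F)=0$. Choose a maximal set $J\subset\{1,\dots,d\}$ such that $G=\prod_{i\in J}\ell_i$ satisfies $\lambda(G)\ne0$. Then $\deg G<d$, and we can define
$$p=\bigl(\lambda(xG),\lambda(yG)\bigr)/\lambda(G).$$
For $i\notin J$, maximality gives $\ell_i(p)=\lambda(\ell_iG)/\lambda(G)=0$.

Since $\lambda(G)\ne0$, every coset contains a point of $Z$ where $G\ne0$. That point lies on a line $\ell_i=0$ with $i\notin J$. Hence every coset meets a line through $p$ with a direction in (4.2).

*Step 4 (no such point exists).* Write $p=(2x_0,my_0)$ and work in $\mathbb R/\mathbb Z$. Put $\theta_j=y_0-j/m$ for $j=0,\dots,m-1$. The horizontal line through $p$ meets $(i,j)+M\mathbb Z^2$ only if $\theta_j=0$. The line with direction $(2h,m)$ meets it only if $x_0-i/2=h\theta_j$. Therefore
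$$\theta_j\ne0\quad\Longrightarrow\quad\{x_0,\ x_0-\tfrac12\}\subset\{h\theta_j:|h|<m\}.\tag{4.3}$$
Subtracting, we see that every non-zero $\theta_j$ has finite even order, at most $4m-4$. At least one $\theta_j$ is non-zero, and their differences have odd order. So all of them have even order, and (4.3) applies to every $j$.

Some $\theta_j$ has order divisible by $m$. Indeed, let $\varpi^k$ be a prime power exactly dividing $m$. The $\varpi$-primary parts of the $\theta_j$ run through a coset of a cyclic group of order $\varpi^k$, so one of them has order at least $\varpi^k$. The Chinese remainder theorem combines these choices.

This $\theta_j$ has even order below $4m$, so its order is $2m$. Hence the $\theta_j$ are exactly the odd multiples of $1/(2m)$. Applying (4.3) to $\theta_j=\frac12$ gives $x_0\in\{0,\frac12\}$. Applying it to $\theta_j=\frac1{2m}$ then gives $\frac12=\frac h{2m}$ in $\mathbb R/\mathbb Z$ with $|h|<m$, which is impossible. ∎

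**Remark 4.2.** For $N=2n$, the rectangle $R_n$ lies in a square of side $mN\le\frac35(2m-1)N$. So, for fixed $m$, all masks of order $2n$ on $R_n$ have quadratic size, whether or not they are interpolatory.

## 5. Subdivision, multigrid and examples

By [2, Theorem 5.1], every mask of order $2n$ satisfies the conditions on the symbol that are used there for the V-cycle with elliptic problems of order at most $2n$. This covers the masks of order $2n$ constructed above. Away from the boundary, each column of the prolongation matrix has $\#\mathbf a$ non-zero entries. Table 1 compares these numbers.

| $n$ | $\mathbf a_{M,n}$ | lower bound on $R_n$ | construction on $R_n$ | $\mathbf x_n$ on $Q_n$ | $\mathbf d_n$ on $Q_n$ |
|---|---|---|---|---|---|
| 1 | 15 | 13 | 13 | 21 | 11 |
| 2 | 37 | 27 | 33 | 41 | 21 |
| 3 | 67 | 41 | 59 | 61 | 31 |
| 6 | 205 | 101 | 175 | 121 | 61 |
| 12 | 697 | 281 | 587 | 241 | 121 |
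| 48 | 9697 | 2777 | 8057 | 961 | 481 |

*Table 1. Non-zero coefficients of interpolatory masks of order $2n$ for $m=3$. The bounds on $R_n$ are those of Theorem 3.6(i) and (ii), without symmetry.*

These counts measure the direct application of one operator. They do not cover factorized implementations, and they do not predict the number of multigrid iterations. We make no convergence claim for the subdivision schemes built from Lemma 3.4 or for the example in Section 4. The lower bounds hold whether or not the scheme converges.

## 6. Conclusions

We have shown that, among interpolatory masks of the same order on $R_n$, the number of coefficients in [2] cannot be reduced by a factor of $49/12$ or more. For fixed $m$, subquadratic size first becomes possible on centred squares of side asymptotic to $4mn$ for interpolatory masks, and $(4m-2)n$ for arbitrary masks of order $2n$. Near the first threshold, we have found the exact minimum.

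Three questions remain open. The first is the best asymptotic constant on $R_n$, which for $m=3$ lies between $12/49$ and $119/144$. The second is whether the formula of Theorem 3.7 stays exact for large $n$ throughout the range $2n/3\le r\le n$. The third concerns the regularity and the practical multigrid performance of the sparse schemes.
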